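\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\vs{\vskip 0.2cm}
\def\n{\noindent}
\def\bE{{\mathbb E}}
\def\CB{{\mathcal B}}
\def\CC{{\mathcal C}}
\def\CW{{\mathcal W}}
\def\Tr{\mathop{\rm Tr}}
\def\vep{\varepsilon}

\begin{document}
\title{On high moments of dilute Wigner matrices\\ and condensation of tree walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moments of order $2k$ of $n\times n$ dilute Wigner matrices with mean degree $x$ and bounded symmetric weights. For the limiting spectral measure, we determine these moments up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $x\ge x_0>0$. The answer is the sum of a Catalan term and a term built from the moments of a compound Poisson distribution. The two exchange dominance in a first-order phase transition at an explicit ratio $x/k=\chi_c$. Above $\chi_c$, only the second and fourth moments of the weights matter. Below $\chi_c$, the contributing walks condense on one vertex.

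The same asymptotics hold for matrices of finite dimension if $k^2(1+k/x)^K=o(n)$, where $K$ depends only on $x_0$ and the law of the weights. In particular, they hold if $k=O(x)$ and $k=o(\sqrt n)$. As a combinatorial consequence, the number of tree walks of length $2k$ is asymptotic to twice the Bell number $B_{k+1}$.
\end{abstract}

\section{Introduction, main results and discussion}

The dilute Wigner ensemble consists of real symmetric $n\times n$ matrices with zero diagonal and entries
$$
A_{ij}=a_{ij}w_{ij},\qquad 1\le i<j\le n. \eqno(1.1)
$$
All random variables in (1.1) are independent, and $a_{ij}$ equals $1$ with probability $x/n$ and $0$ otherwise. Throughout the paper the weights $w_{ij}$ are identically distributed, {\it bounded and symmetric}, with variance one. We put
$$
X=w_{12}^2,\qquad U=\mathop{\rm ess\,sup}X,\qquad V_m=\bE X^m,\qquad H(u)=\bE e^{uX}.
$$
Thus $V_1=1$, and $V_2$ is the fourth moment of the weights.

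It is known \cite{BG,KSV} that the moments $T_k^{(n)}(x)=n^{-1}\bE\Tr A^{2k}$ converge as $n\to\infty$ to
$$
T_k(x)=\sum_{\gamma\in\CW_k}\Pi(\gamma),\qquad \Pi(\gamma)=\prod_e xV_{m_e}. \eqno(1.2)
$$
Here $\CW_k$ is the set of {\it tree walks}: closed walks of $2k$ steps whose edges form a tree, taken up to renaming of the vertices. The edge $e$ is passed $2m_e$ times. We denote by $r_v$ the number of departures from the vertex $v$, so that $r_v\le k$ and $\sum_v r_v=2k$. If $X=1$, then (1.2) gives the moments of the limiting spectral measure of the Erd\H os--R\'enyi graph $G(n,x/n)$.

Two classes of tree walks are easy to count. The walks with all $m_e=1$ contribute $t_kx^k$, where $t_k=\binom{2k}{k}/(k+1)$ is the Catalan number. The walks that return to the starting point at every second step contribute
$$
M_k=M_k(x)=\bE Y^k,\qquad Y=X_1+\dots+X_N, \eqno(1.3)
$$
where $N$ is Poisson with mean $x$ and the $X_j$ are copies of $X$, all independent. Khorunzhiy \cite{K20} studied (1.3) in the three regimes $x\gg k$, $x=\chi k$ and $x\ll k$, and proposed these moments as lower bounds for high moments of random matrices. We determine the matrix moments themselves in all three regimes.

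Earlier results cover parts of this range. For $X=1$ and fixed $x$, the growth of $T_k(x)$ was estimated in \cite{BG}. The bounds $B_k\le T_k(1)\le\binom{2k}{k}B_k$ recorded in \cite{OEIS}, with $B_k$ the Bell number, differ by an exponential factor. Expansions in $1/x$ for fixed $k$ are given in \cite{EM,HP}. In \cite{K13} it is proved that if $k/x$ tends to a sufficiently small constant $\kappa$ and $x=o(n^{1/5})$, then the leading term of $T_k^{(n)}(x)$ depends on $V_2$ only, and its ratio to $t_kx^k$ lies asymptotically between $1+\kappa V_2$ and $4e^{16\kappa V_2}$. It is remarked there that the proof extends to $x=o(n^{1/2})$.

To state our results, we introduce the functions
$$
I(a)=\sup_{u\ge0}\{au-H(u)+1\},\quad a\ge1,\qquad\qquad \ell(a)=\ln\frac{a^2}{4(a-1)},\quad a\ge2,
$$
put $\ell(a)=0$ for $a\le2$, and define the critical ratio
$$
\chi_c=\max_{a\ge2}\frac{\ell(a)}{I(a)}. \eqno(1.4)
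$$
We show in Section 5.1 that for $0<\chi\le\chi_c$ the Lambert-type equation
$$
uH'(u)=\frac1\chi\cdot\frac{H'(u)-2}{H'(u)-1} \eqno(1.5)
$$
has exactly one solution $u$ with $H'(u)>2+\sqrt2$. With this $u$ we put
$$
\alpha=H'(u),\qquad q=\frac1{\alpha-1},\qquad
\Theta(\chi)=\exp\left\{V_2q^2\left(\frac1\chi+\frac{u^2H''(u)}2\right)\right\}. \eqno(1.6)
$$
For $\chi>\chi_c$ we set $\Theta(\chi)=\Theta(\chi_c)$.

\vs\n{\bf Theorem 1.1.} {\it Let the weights be bounded and let $x_0>0$. Then, uniformly in $x\ge x_0$,
$$
T_k(x)=\Big(t_k\,(x+V_2)^k+\Theta(x/k)\,S_k(x)\Big)\big(1+o(1)\big),\qquad k\to\infty, \eqno(1.7)
$$
where}
$$
S_k(x)=\sum_{0\le i<k/2}b_i,\qquad b_i=2\binom{k+i-1}{i}x^iM_{k-i}(x). \eqno(1.8)
$$

\vs\n{\bf Theorem 1.2.} {\it Let the weights be bounded and symmetric. There is a constant $K$, depending only on their law and on $x_0>0$, such that for all $k\ge1$ and $x_0\le x\le n$,
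$$
\left|\frac{T_k^{(n)}(x)}{T_k(x)}-1\right|\le K\,\frac{k^2}{n}\left(1+\frac kx\right)^K, \eqno(1.9)
$$
provided the right-hand side is at most $1$.}

\vs
By Theorem 1.2, formulas (1.10) and (1.11) below also hold for $T_k^{(n)}(x)$ when $k=o(\sqrt n)$. Formulas (1.12) and (1.13) do so when the right-hand side of (1.9) tends to zero. By a typical walk we mean one chosen from $\CW_k$ with probability $\Pi(\gamma)/T_k(x)$.

\vs\n{\bf Corollary A.} {\it If $k\to\infty$ and $\liminf x/k>\chi_c$, then
$$
T_k(x)=t_k\,x^k\,e^{V_2k/x}\big(1+o(1)\big), \eqno(1.10)
$$
and $\max_v r_v/k\to0$ in probability for a typical walk.}

\vs\n{\bf Corollary B.} {\it If $k\to\infty$ and $x=\chi k$ with fixed $0<\chi\le\chi_c$, then
$$
T_k(x)=\frac{2\,\Theta(\chi)\,(1+o(1))}{\sqrt{1+(2\alpha^{-2}-q^2)H''(u)/\chi}}
\left(\frac{x\alpha^2}{\alpha-1}\,e^{-\chi I(\alpha)}\right)^k, \eqno(1.11)
$$
and $\max_v r_v/k\to1-q>2-\sqrt2$ in probability for a typical walk.}

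\vs\n{\bf Corollary C.} {\it If $k\to\infty$ and $x_0\le x=o(k)$, then
$$
T_k(x)=2\,\bE\left[\Big(\frac{Y^2}{Y-x}\Big)^k;\ Y\ge3x\right]\big(1+o(1)\big). \eqno(1.12)
$$
If moreover $x=o(\sqrt k/\ln k)$, then
$$
T_k(x)=2\,\bE(Y+x)^k\big(1+o(1)\big). \eqno(1.13)
$$
In particular, $|\CW_k|=2B_{k+1}(1+o(1))$.}

\vs
Corollaries A and B show that for $x=\chi k$,
$$
\lim_{k\to\infty}\frac1k\ln\frac{T_k(x)}{(4x)^k}=\Phi(\chi)=\max_{a\ge1}\{\ell(a)-\chi I(a)\}. \eqno(1.14)
$$
The derivative of $\Phi$ equals $-I(\alpha)$ below $\chi_c$ and zero above it. Hence the transition is of first order for every bounded law. The four-moment universality found in \cite{K13} holds precisely for $\chi>\chi_c$, and (1.10) identifies its constant. For $X=1$, numerical evaluation gives $\chi_c\approx0.113$, and $\max_v r_v/k$ jumps there from $0$ to about $0.69$.

The quantity $Y^2/(Y-x)$ has a known spectral meaning. It is the square of the outlier created by a row of squared norm $Y>2x$ \cite{ADK,TY}; see \cite{HM} for constant degree. For $\ln n\ll x\ll n$, Augeri and Basak \cite{AB} obtained the upper-tail large deviations of the largest eigenvalue, and (1.14) is the exponent that their rate function suggests through Varadhan's lemma. We do not use these results in the proofs of the theorems. To our knowledge, the sharp and uniform formula (1.7) is new, already for $X=1$ and $x=1$.

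The paper is organized as follows. Section 2 proves Theorem 1.1 for $k=O(x)$, together with Corollaries A and B. Section 3 treats the regime $x=o(k)$. Section 4 proves Theorem 1.2. Section 5 contains the proofs of auxiliary statements and a consequence for the moment method.

\section{Proof of Theorem 1.1: the first two regimes}

We represent a tree walk as a random folding of a plane tree, show that at most one vertex is visited a macroscopic number of times, and count the rest of the walk with generating functions. The recursion (2.8) is a truncated form of those in \cite{BG,KSV}. The separation of edges with $m_e=1$ follows \cite{HP}, and walks around one vertex of large degree are counted by Dyck paths as in \cite[Section 2]{TY}. A similar condensation occurs for simply generated trees \cite{JJS}.

By passing to subsequences, we may assume that $x=x_k\ge x_0$ and $x/k\to\chi\in[0,\infty]$. For use in Section 4 we prove a little more than (1.7). Let $v_*$ be a vertex with the largest $r_v$, and put
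$$
\Pi^*(\gamma)=\Pi(\gamma)\prod_{v\ne v_*}\big(1+\beta e^{\vep r_v}\big),\qquad T_k^*=\sum_{\gamma\in\CW_k}\Pi^*(\gamma).
$$
{\it We prove that (1.7) holds for $T_k^*$ whenever $\vep=\vep_k\ge0$ and $\beta=\beta_k\ge0$ satisfy}
$$
\vep\to0,\qquad \beta k(1+k/x)\to0. \eqno(2.1)
$$
Theorem 1.1 is the case $\beta=0$. Under (2.1) we have $\Pi\le\Pi^*\le(1+\beta)^ke^{2\vep k}\Pi=e^{o(k)}\Pi$.

\subsection{Compound Poisson moments and folded trees}

We write $\CB_d\{c_m\}=\sum_\pi\prod_{B\in\pi}c_{|B|}$, where $\pi$ runs over the partitions of a set of $d$ elements. Then $M_d=\CB_d\{xV_m\}$. The norms $L_d=M_d^{1/d}$ increase with $d$. The next two lemmas are proved in Section 5.

\vs\n{\bf Lemma 2.1.} {\it (i) We have $xM_d\le M_{d+1}\le(x+Ud)M_d$, and hence $x\le L_d\le x+Ud$.

(ii) If $x\to\infty$ and $d/x\to s\in[0,\infty)$, then
$$
x^{-1}\ln(M_d/x^d)\to\psi(s)=\max_{a\ge1}\{s\ln a-I(a)\}.
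$$
The function $\psi(s)/s$ is strictly increasing. If $s>0$, then $dM_{d-1}/M_d$ tends to the solution $u$ of $uH'(u)=s$.

(iii) If $x\ge x_0$ and $d/x\to\infty$, then $L_d\sim Ud/(e\ln(d/x))$. Consequently $d/L_d\le C\ln(1+d/x)$ for all $d\ge1$ and $x\ge x_0$.}

\vs\n{\bf Lemma 2.2.} {\it Let $f$ be analytic and bounded in $|y|<\rho$, and let $\|\cdot\|$ be the supremum over this disc. Let $k\ge1$, $i\ge0$ and $y_0=i/(k+i)\le5\rho/6$. Then
$$
[y^i]\frac{f(y)}{(1-y)^{k+1}}=\binom{k+i}{i}\left(f(y_0)+O\Big(\frac{\|f\|}{1+i}\Big)\right). \eqno(2.2)
$$
Suppose also that $\rho\le2/5$, $i<k/2$, $r=k-i$, and that a power series $g$ satisfies $g(y(1-y))=(1-y)^{-r}f(y)$. Then
$$
\frac{2k}r\,[\zeta^i]g(\zeta)=2\binom{k+i-1}{i}\left(f(y_0)+O\Big(\frac{\|f-1\|}{1+i}\Big)\right). \eqno(2.3)
$$
The implied constants are absolute.}

\vs
Root a tree walk $\gamma$ at its starting vertex $o$. The distance to $o$ traces a Dyck path, which encodes a plane tree $\tau$ with $k$ edges. We call the vertices of $\tau$ {\it nodes}. Each vertex $v\ne o$ of $\gamma$ is a block of $m_v$ nodes, where $m_v$ is the multiplicity $m_e$ of the edge to its parent. The vertex $o$ is the root node. Let $d_v$ be the total number of children of the nodes of $v$. Then
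$$
\sum_v d_v=k,\qquad r_o=d_o,\qquad r_v=m_v+d_v\quad(v\ne o).
$$

Conversely, each walk with a given $\tau$ arises exactly once from the following procedure. Partition the children of the root into blocks. For each block, pool the children of its nodes and partition this pool into blocks, and continue in this way. Suppose that each partition $\pi$ of a pool of size $d$ is chosen with probability $M_d^{-1}\prod_{B\in\pi}xV_{|B|}$. This defines a probability measure $Q_\tau$ on walks, and
$$
\Pi(\gamma)=Q_\tau(\gamma)\prod_v M_{d_v}. \eqno(2.4)
$$
There are $\frac rk\binom{k+i-1}{i}$ plane trees with $k$ edges and root degree $r=k-i$. Defining $b_i$ by (1.8) for all $0\le i<k$, we deduce from (2.4) and $M_d\ge x^d$ that
$$
T_k\ge M_k,\qquad 2k\,T_k\ge b_i\ge\binom{k+i}{i}x^iM_{k-i}. \eqno(2.5)
$$

The mean number of blocks of size $m$ in a pool of size $d\le k$ is
$$
\binom dm\frac{xV_mM_{d-m}}{M_d}\le\frac{d}{m!}\Big(\frac{Ud}{L_d}\Big)^{m-1}\le\frac{d\,(C\ln k)^{m-1}}{m!}.
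$$
The sizes of the pools add up to $k$. Summing over the pools and over $m$, we obtain, uniformly in $\tau$,
$$
Q_\tau\Big(\max_v m_v>k/\sqrt{\ln k}\Big)\le\exp\big\{-(1+o(1))k\sqrt{\ln k}\big\}. \eqno(2.6)
$$

\subsection{Walks with frequently visited vertices}

\n{\bf Lemma 2.3.} {\it Let $\chi<\infty$ and $\eta>0$. There is $c>0$ such that for large $k$, the walks having two vertices with $r_v>\eta k$ have total $\Pi^*$-weight at most $e^{-ck}T_k$.}

\vs{\it Proof.} It suffices to consider $\Pi$. Since $\prod_vM_{d_v}\le M_k\le T_k$ and $t_k\le4^k$, relation (2.6) allows us to assume that all $m_v\le k/\sqrt{\ln k}$. Then two vertices have $d_v>\eta k/2$.

Fix $0<\delta<\eta/2$, call $v$ large if $d_v>\delta k$, and let $D$ be the sum of $d_v$ over the large vertices. One of them has $d_v=d\in[\eta k/2,D-\eta k/2]$. By Lemma 2.1(ii) if $\chi>0$, and by (iii) if $\chi=0$, the ratio $L_d/L_D$ is bounded away from $1$. Hence
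$$
\prod_{v\ {\rm large}}M_{d_v}\le L_d^{\,d}L_D^{D-d}\le e^{-3ck}M_D,
$$
where $c>0$ does not depend on $\delta$. The other vertices contribute at most $L_{\lfloor\delta k\rfloor}^{k-D}$.

The large vertices consist of $s\le k/(\delta\sqrt{\ln k})$ nodes, which have $D$ children in total. A plane tree is determined by its out-degrees in depth-first order. The number of possible $\tau$ is therefore at most
$$
\sum_s\binom{k+1}{s}\binom{D+s-1}{s-1}\binom{2k-D}{k}=e^{o(k)}\binom{2k-D}{k}.
$$
By (2.4), with $i=k-D$, the weight in question is at most
$$
e^{-3ck+o(k)}\max_{0\le i<k}\binom{k+i}{i}L_{\lfloor\delta k\rfloor}^{\,i}M_{k-i}. \eqno(2.7)
$$
If $\chi>0$, the maximum is at most $2k(1+U\delta k/x)^kT_k$ by (2.5). If $\chi=0$, then $L_{\lfloor\delta k\rfloor}\le2\delta L_k$ for large $k$, and the maximum is at most $(1-2\delta)^{-k-1}M_k$. In both cases a small $\delta$ completes the proof. \hfill$\Box$

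\vs
Given an integer $R\ge1$, put $h(r)=(1+\beta e^{\vep r}){\bf 1}_{\{r\le R\}}$ and define formal series $G_m(\zeta)$, $m\ge1$, by
$$
G_m=\sum_{d\ge0}\binom{d+m-1}{d}h(m+d)\Big(\frac\zeta x\Big)^d\CB_d\{xV_jG_j\}. \eqno(2.8)
$$
The binomial coefficient counts the ways to give $d$ children to $m$ ordered nodes. Thus $G_m$ enumerates the folded forests below a block of size $m$, with a factor $h(r_v)$ for each vertex and $\zeta/x$ for each node below the block.

For $r=k-i>R$, let $W_i$ be the $\Pi^*$-weight of the walks in which one vertex has $r_v=r$ and all the others have $r_v\le R$. Cyclic shifts of time preserve weights, and exactly $r$ of the $2k$ shifts start at this vertex. Therefore
$$
W_i=\frac{2k}r\,x^i\,[\zeta^i]\,\CB_r\{xV_mG_m(\zeta)\},\qquad W_i\le e^{o(k)}\,b_i\,(L_R/x)^i, \eqno(2.9)
$$
where the inequality follows from (2.4).

\subsection{The Catalan term}

In this subsection and the next one we assume that $\chi>0$ and that $\eta k\le R\le x/(630U)$ for some fixed $\eta>0$. Define $P_m(\zeta,y)$ by
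$$
P_m=\sum_{d\ge0}\binom{d+m-1}{d}h(m+d)\,\CB_d\{c_j\},\qquad c_1=y,\quad c_j=V_jx^{1-j}\zeta^jP_j\quad(j\ge2).
$$
This system has a unique formal solution. It has non-negative coefficients and is obtained by iteration from zero. Comparison with (2.8) gives $G_m=P_m(\zeta,\zeta G_1)$.

\vs\n{\bf Lemma 2.4.} {\it For large $k$ the series $P_m$ converge absolutely for $|\zeta|\le1$, $|y|\le3/5$. Uniformly in this domain and in $m$,}
$$
P_m=\frac1{(1-y)^m}+\binom{m+1}2\frac{V_2\zeta^2}{x(1-y)^{m+4}}+o(5^m/k). \eqno(2.10)
$$

{\it Proof.} Suppose that an iterate satisfies $|P_j|\le5^j$ for all $j$. Then $|c_j|\le\frac35(42U/x)^{j-1}$. Inserting the elements of a partition one at a time, we obtain
$$
|\CB_d\{c_j\}|\le\prod_{l<d}\Big(\frac35+\frac{42Ul}x\Big)\le(2/3)^d,\qquad d\le R. \eqno(2.11)
$$
For large $k$ we have $h(r)\le1.05^r$ for all $r\ge1$. The next iterate is then at most $1.05^m(1-0.7)^{-m}\le5^m$. This proves convergence.

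The partitions with at most $d-2$ blocks are bounded by the terms of degree at least two in $1/x$ of the product (2.11). Hence
$$
\CB_d\{c_j\}=y^d+\binom d2y^{d-2}c_2+O\big(d^4x^{-2}(2/3)^d\big),\qquad d\le R.
$$
Also, $|h(r)-1|\le(\beta+1.05^{-R})1.05^r=o(1.05^r/k)$ for all $r$. Since $1/x=O(1/k)$, summation over $d$ gives
$$
P_m=(1-y)^{-m}+\binom{m+1}2(1-y)^{-m-2}c_2+o(5^m/k).
$$
In particular $P_2=(1-y)^{-2}+O(1/k)$. Substituting this in $c_2$, we get (2.10). \hfill$\Box$

\vs\n{\bf Lemma 2.5.} {\it The walks with $\max_vr_v\le R$ have total $\Pi^*$-weight $t_kx^ke^{V_2/\chi}(1+o(1))$, provided $R+1\le x/(630U)$.}

\vs{\it Proof.} We have $x^k[\zeta^k]G_1=\sum_\gamma\Pi(\gamma)h(r_o+1)\prod_{v\ne o}h(r_v)$. This sum with $\beta=0$ is a lower bound for the required weight, and the sum with $R+1$ in place of $R$ is an upper bound. It is therefore enough to evaluate $[\zeta^k]G_1$.

By (2.10),
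$$
P_1=\frac{1+\Delta}{1-y},\qquad \Delta(\zeta,y)=\frac{V_2\zeta^2}{x(1-y)^4}+o(1/k).
$$
The series $\zeta G_1$ solves the equation $y=zP_1(\zeta,y)$ at $z=\zeta$. Lagrange inversion in $z$ gives
$$
[\zeta^k]G_1=\sum_{j=0}^k\frac1{k-j+1}\,[y^{k-j}]\frac{f_j(y)}{(1-y)^{k-j+1}},\qquad f_j=[\zeta^j](1+\Delta)^{k-j+1}.
$$
By Cauchy's inequality the $f_j$ are uniformly bounded in $|y|\le3/5$. By (2.2), the $j$-th term equals $t_{k-j}\big(f_j(1/2)+O(1/(k-j+1))\big)$. For fixed $j$ we have $f_j(1/2)\to[\zeta^j]\exp\{16V_2\zeta^2/\chi\}$ and $t_{k-j}/t_k\to4^{-j}$. Since always $t_{k-j}/t_k\le2^{1-j}$, dominated convergence shows that $t_k^{-1}[\zeta^k]G_1\to e^{V_2/\chi}$. \hfill$\Box$

\subsection{The compound Poisson term}

\n{\bf Lemma 2.6.} {\it Let $0<\chi\le\chi_c$ and $R<k/2$. Then $W_i=O(b_i)$ uniformly in $i<k/2$, and $W_i/b_i\to\Theta(\chi)$ if $i/k\to q$.}

\vs{\it Proof.} Put $\zeta=y(1-y)$ with $|y|\le2/5$, and $\hat q=y/(1-y)$. The equation $y'=\zeta P_1(\zeta,y')$ can be written as
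$$
(y'-y)(1-y-y')=\zeta\Delta(\zeta,y').
$$
On the circle $|y'-y|=1/10$ the left-hand side has modulus at least $1/100$, while the right-hand side is $O(1/k)$. By Rouch\'e's theorem there is exactly one root inside the circle. It is analytic in $y$ and vanishes at $y=0$, so it coincides with $\zeta G_1(\zeta)$. It satisfies
$$
y'-y=\frac{y(1-y)}{1-2y}\cdot\frac{V_2\hat q^2}x+o(1/k).
$$
Put $F_m(y)=(1-y)^mG_m(\zeta)=(1-y)^mP_m(\zeta,y')$. It follows from (2.10) that, uniformly in $y$ and $m$,
$$
x(F_m-1)=V_2\hat q^2\left(\binom m2+\frac m{1-\hat q}\right)+o(7^m). \eqno(2.12)
$$

Let $r=k-i$. By homogeneity, $\CB_r\{xV_mG_m\}=(1-y)^{-r}M_rf(y)$ with $f=\CB_r\{xV_mF_m\}/M_r$. The exponential formula gives
$$
f(y)=\sum_{j=0}^r\frac{r!\,M_{r-j}}{(r-j)!\,M_r}\;[s^j]\exp\Big\{\sum_{m\ge1}\frac{V_ms^m}{m!}\,x(F_m-1)\Big\}. \eqno(2.13)
$$
The first factor in the $j$-th term is at most $(k/x)^j$ by Lemma 2.1(i). Together with (2.12) and $V_m\le U^m$, this shows that $f$ is uniformly bounded. Then (2.9) and (2.3) yield
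$$
W_i=b_i\big(f(y_0)+O(1/(1+i))\big),\qquad y_0=i/(k+i)<1/3.
$$

At $y=y_0$ we have $\hat q=i/k$. If $i/k\to q$, then $r/x\to(1-q)/\chi$, which equals $uH'(u)$ by (1.5). By Lemma 2.1(ii), the first factor in (2.13) tends to $u^j$. Dominated convergence gives
$$
f(y_0)\to\exp\Big\{V_2q^2\Big(\frac{u^2H''(u)}2+\frac{uH'(u)}{1-q}\Big)\Big\}=\Theta(\chi).\eqno\Box
$$

\subsection{Proof of (1.7) for $\chi>0$ and of Corollaries A and B}

If $\chi=\infty$, Lemma 2.5 with $R=k$ covers all walks. Moreover $S_k\le2\cdot2^{3k/2}(x+Uk)^k=o(t_kx^k)$, and (1.7) follows.

Let $0<\chi<\infty$. By Stirling's formula and Lemma 2.1(ii), we have $k^{-1}\ln(b_i/x^k)=\varphi(i/k)+o(1)$ uniformly in $i$, where $\varphi$ is the continuous function
$$
\varphi(p)=\max_{a\ge1}\big\{(1+p)\ln(1+p)-p\ln p+(1-p)\ln a-\chi I(a)\big\},\qquad 0\le p\le1.
$$
For fixed $a$, the expression in braces is maximal only at $p=\min\{1,1/(a-1)\}$, where it equals $\ln4+\ell(a)-\chi I(a)$. By Lemma 5.1, the set of maximizers of $\varphi$ is $\{1\}$ if $\chi>\chi_c$, it is $\{q,1\}$ if $\chi=\chi_c$, and it is $\{q\}$ if $\chi<\chi_c$. Here $q<\sqrt2-1<1/2$. By (2.5),
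$$
T_k\ge x^k\exp\{k\max\varphi+o(k)\}. \eqno(2.14)
$$

Fix $0<\eta_1<\min\{1/2,\chi/(630U)\}$. Let $J=[0,1-\eta_1]$ if $\chi>\chi_c$, and $J=[1/2,1-\eta_1]$ otherwise. Choose $0<\eta_2<\eta_1$ such that $U\eta_2/\chi<\max\varphi-\max_J\varphi$, and define $W_i$ with $R=\lfloor\eta_2k\rfloor$.

Lemma 2.5 evaluates the walks with $\max_vr_v\le\eta_1k$. By Lemma 2.3, the other walks have weight $\sum_{i<(1-\eta_1)k}W_i+o(T_k)$. By (2.9) and (2.14), the sums of $W_i$ and of $b_i$ over $i/k\in J$ are $o(T_k)$. Since $(x+V_2)^k\sim x^ke^{V_2/\chi}$, this proves (1.7) and (1.10) for $\chi>\chi_c$. Lemma 2.5 applies with arbitrarily small $R/k$, so the rest of Corollary A follows as well.

If $\chi\le\chi_c$, the terms with $|i/k-q|>\delta$ form an exponentially small part of $S_k$ for every $\delta>0$. Lemma 2.6 then gives $\sum_{i<k/2}W_i\sim\Theta(\chi)S_k$, with the same concentration of $i/k$. Since $\Theta$ is continuous, (1.7) is proved for all $\chi>0$.

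\vs
To prove Corollary B, we write $S_k=2\,\bE\sum_{i<k/2}\binom{k+i-1}ix^iY^{k-i}$. For $Y>x$,
$$
\sum_{i<k/2}\binom{k+i-1}ix^iY^{k-i}=\Big(\frac{Y^2}{Y-x}\Big)^kP(\nu<k/2\mid Y), \eqno(2.15)
$$
where $\nu$ is a sum of $k$ independent geometric variables with mean $x/(Y-x)$. The probability in (2.15) tends to $1$ uniformly in $Y\ge(2+\sqrt2)x$, and it is exponentially small at $Y=2x$.

The left-hand side of (2.15) increases with $Y$, so the event $Y\le2x$ contributes an exponentially small multiple of $(4x)^k$. By Cram\'er's theorem, Varadhan's lemma \cite{DZ} and Lemma 5.1, the event $2x\le Y\le(2+\sqrt2)x$ contributes an exponentially small multiple of $(4x)^ke^{k\Phi(\chi)}$.

On the remaining event we change the measure by the density $e^{uY-x(H(u)-1)}$. Since $k\ell'(\alpha)=xu$, this event contributes
$$
(2+o(1))(4x)^ke^{k\ell(\alpha)-xI(\alpha)}\,
\widetilde\bE\Big[e^{k(\ell(Y/x)-\ell(\alpha)-\ell'(\alpha)(Y/x-\alpha))};\ Y>(2+\sqrt2)x\Big].
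$$
The integrand is at most $1$, because $\ell$ is concave on this range. Under the new measure, $(Y-\alpha x)/\sqrt x$ converges to the centered normal law with variance $H''(u)$. The expectation therefore tends to $(1-\ell''(\alpha)H''(u)/\chi)^{-1/2}$, where $\ell''(\alpha)=q^2-2\alpha^{-2}$. Finally, the Catalan term is $O(k^{-3/2}(4x)^k)$ and $\Phi(\chi)\ge0$, so this term is negligible. Corollary B is proved. \hfill$\Box$

\section{The third regime}

Let now $\chi=0$. The mean degree may stay bounded, so the expansion (2.10) is not available. Put $\Lambda=L_k$, $R=\lfloor10^{-7}k\rfloor$ and $L=L_R$. By Lemma 2.1(iii),
$$
L\sim10^{-7}\Lambda,\qquad x/\Lambda\to0,\qquad Uk/\Lambda\sim e\ln(k/x). \eqno(3.1)
$$
By (2.4), the walks with $\max_vr_v\le R$ have weight at most $e^{o(k)}(4L)^k=o(M_k)$. Likewise $t_k(x+V_2)^k=o(M_k)$. We also have $S_k\ge2M_k$, and $\Theta(x/k)\to1$ by Lemma 5.1. In view of Lemma 2.3, it remains to show that
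$$
\sum_{i<k-R}W_i=S_k\big(1+o(1)\big). \eqno(3.2)
$$

\subsection{Comparison with the Catalan series}

Let $\CC(\zeta)=\sum_jt_j\zeta^j$, so that $\CC(y(1-y))=1/(1-y)$. Define $G_m^+$ by
$$
G_m^+=\sum_{d\ge0}\binom{d+m-1}d\zeta^d\,h^+_{m,d}\,\frac{\CB_d\{xV_jG_j^+\}}{M_d},\qquad
h^+_{m,d}=\max\Big\{1,\ h(m+d)\frac{M_d}{x^d}\Big\}. \eqno(3.3)
$$
The ratio $\CB_d\{xV_jG_j^+\}/M_d$ is an average of the products $\prod_{B\in\pi}G^+_{|B|}$. If $h^+$ is replaced by $1$, the solution is $\CC^m$. Hence $G_m^+$ dominates both $G_m$ and $\CC^m$ coefficientwise.

\vs\n{\bf Lemma 3.1.} {\it Let $\theta=1.01$, $\delta=10^{-4}$ and $\sigma=Ux/L^2+\beta$. For large $k$, all $m\ge1$ and $|\zeta|\le\delta x/L$,}
$$
|G_m^+(\zeta)|\le\theta^m,\qquad |G_m^+(\zeta)-\CC(\zeta)^m|\le2\sigma m\theta^m. \eqno(3.4)
$$

{\it Proof.} Both series have non-negative coefficients, so we may take $\zeta\ge0$. For $d\le R$, the partitions in which two given elements share a block have weight
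$$
\sum_j\binom{d-2}jxV_{j+2}M_{d-2-j}\le xU(U+L)^{d-2}.
$$
Since $U\le L$ for large $k$, summation over pairs gives $M_d-x^d\le xUL^{-2}(4L)^d$. It follows that for all $m$ and $d$,
$$
\zeta^d(h^+_{m,d}-1)\le\sigma e^{\vep m}(4\delta)^d.
$$
If an iterate of (3.3) is bounded by $\theta^j$ for all $j$, the next one is bounded by $(1+\sigma)e^{\vep m}(1-4\delta\theta)^{-m}$. This is at most $\theta^m$, because $\sigma,\vep\to0$. The first inequality follows.

Let $s=\sup_m(G_m^+-\CC^m)/(m\theta^m)\le1$. For any partition of $d$ elements, telescoping gives $\prod_BG^+_{|B|}-\CC^d\le sd\theta^d$. Subtracting the equation for $\CC^m$ from (3.3), we obtain
$$
G_m^+-\CC^m\le\frac{\sigma e^{\vep m}}{(1-4\delta\theta)^m}+\frac{sm\delta\theta}{(1-\delta\theta)^{m+1}}\le\Big(\sigma+\frac s2\Big)m\theta^m.
$$
Thus $s\le2\sigma$. \hfill$\Box$

\subsection{Proof of (3.2) and of Corollary C}

Let $r=k-i$. Given $X_1,\dots,X_N$ of (1.3) with $Y>0$, let $(\nu_j)$ be multinomial with $r$ trials and probabilities $X_j/Y$. Denote by $\bE_\nu$ the average over $(\nu_j)$, and put $g(\zeta)=\bE_\nu\prod_jG^+_{\nu_j}(\zeta)$ with $G_0^+=1$. Then $\CB_r\{xV_mG_m^+\}=\bE[Y^rg]$, because both sides have the exponential generating function $\exp\{x\sum_{m\ge1}V_mG_m^+s^m/m!\}$. By (2.9),
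$$
W_i\le\bE\Big[\frac{2k}r\,x^iY^r\,[\zeta^i]g\Big]. \eqno(3.5)
$$
With $\CC^r$ in place of $g$, the right-hand side is exactly $b_i$.

By (3.1), Lemma 3.1 applies for $|\zeta|\le400x/\Lambda$. If $Y<\Lambda/2$, it gives
$$
x^iY^r[\zeta^i]g\le(\Lambda/400)^i(\theta\Lambda/2)^r\le(0.51\Lambda)^k.
$$
So this event contributes $o(M_k)$ to the sum of (3.5) over $i$.

Let $Y\ge\Lambda/2$, $|y|\le\rho=200x/\Lambda$ and $f(y)=(1-y)^rg(y(1-y))$. By (3.4), $|(1-y)^mG_m^+-1|\le2\sigma m\theta^{2m}$. Multinomial counts are negatively associated \cite{JP}. In particular, the mean of a product of non-negative increasing functions of distinct $\nu_j$ is at most the product of their means. Hence
$$
|f(y)-1|\le\exp\Big\{2\sigma\sum_j\bE_\nu\,\nu_j\theta^{2\nu_j}\Big\}-1.
$$
The variable $\nu_j$ is binomial with mean $\mu_j=rX_j/Y\le2Uk/\Lambda\le6\ln(k/x)$. Therefore
$$
\sum_j\bE_\nu\,\nu_j\theta^{2\nu_j}\le\sum_j\mu_j\theta^2e^{\mu_j(\theta^2-1)}\le2k\sqrt{k/x}.
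$$
By (3.1) and (2.1), $\sigma k\sqrt{k/x}=O\big(\sqrt{x/k}\,\ln^2(k/x)\big)+o(1)\to0$. Thus $\|f-1\|\to0$, uniformly in $r$ and in the $X_j$.

Put $i_0=100kx/\Lambda$. Then $i_0\to\infty$ and $i_0=o(k)$. For $i\le i_0$, relation (2.3) shows that the event $Y\ge\Lambda/2$ contributes at most $(1+o(1))b_i$ to (3.5).

For $i>i_0$ we evaluate $g$ at $y=\rho/2=i_0/k$. There $\zeta\ge80x/\Lambda$ and $g\le2e^{2i_0}$. Since $k/r\le i+1$, the integrand of (3.5) is at most $4(i+1)(e^2/40)^iY^k$. These terms add up to $o(M_k)$. This proves the upper bound in (3.2). It also shows that $\sum_{i>i_0}b_i=o(M_k)$, because $g$ dominates $\CC^r$.

For the lower bound, take $i\le i_0$ and a tree $\tau$ with root degree $k-i$. Every vertex $v\ne o$ has $r_v\le m_v+i_0$. By (2.6), all these $r_v$ are at most $R$ with $Q_\tau$-probability $1-o(1)$. Then (2.4) and the cyclic shift used for (2.9) give $W_i\ge(1-o(1))b_i$, uniformly in $i\le i_0$. This proves (3.2) and completes the proof of Theorem 1.1. \hfill$\Box$

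\vs
We turn to Corollary C. The event $Y<\Lambda/2$ contributes $o(M_k)$ to $S_k$ and to the expectations in (1.12) and (1.13). On its complement the probability in (2.15) tends to $1$ uniformly, which gives (1.12). On the same event,
$$
\Big(\frac{Y^2}{Y-x}\Big)^k=(Y+x)^k\Big(1-\frac{x^2}{Y^2}\Big)^{-k},\qquad \frac{kx^2}{Y^2}=O\Big(\frac{x^2\ln^2k}k\Big),
$$
which gives (1.13). If $X=1$ and $x=1$, then $\bE(Y+1)^k=\bE Y^{k+1}=B_{k+1}$. \hfill$\Box$

\section{Matrices of finite dimension}

In this section we prove Theorem 1.2. Put $p=x/n$. By symmetry of the weights, $\bE\Tr A^{2k}$ is a sum over the closed walks on $\{1,\dots,n\}$ that pass each edge an even number $2m_e$ of times. Such a walk has weight $\prod_epV_{m_e}$. The tree walks alone give
$$
T_k^{(n)}\ge T_k\prod_{l=1}^k(1-l/n)\ge(1-k^2/n)\,T_k.
$$

For the upper bound we need a uniform consequence of Sections 2 and 3. There is a constant $\vep\in(0,1]$ such that, with $\beta_k=\vep/(k(1+k/x))$,
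$$
T_k^*-T_k\le(\beta/\beta_k)\,T_k\qquad\hbox{for all }k\ge1,\ x\ge x_0,\ 0\le\beta\le\beta_k. \eqno(4.1)
$$
Since $T_k^*$ is convex in $\beta$, it is enough to have $T_k^*\le2T_k$ at $\beta=\beta_k$. If no $\vep$ had this property, there would be counterexamples with $\vep\to0$. Along a subsequence with bounded $k$, they would contradict $\Pi^*\le(1+\beta)^ke^{2\vep k}\Pi$. Along a subsequence with $k\to\infty$, they would satisfy (2.1), so that $T_k^*\sim T_k$. This proves (4.1), and we fix this $\vep$.

\subsection{Removal of cycles}

We use the BEST theorem \cite[Section 5.6]{St} in the following form. Let $(\nu_{vv'})$ be non-negative integers with sum $2k$ and connected support, such that $\sum_{v'}\nu_{vv'}=\sum_{v'}\nu_{v'v}=\bar r_v$. Then the number of closed walks with $\nu_{vv'}$ steps from $v$ to $v'$ is
$$
2k\;\frac{\prod_v(\bar r_v-1)!}{\prod_{v,v'}\nu_{vv'}!}\ \sum_{\mathcal T}\ \prod_{(v\to v')\in{\mathcal T}}\nu_{vv'},
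$$
where $\mathcal T$ runs over the spanning trees oriented towards a fixed vertex.

Fix $\mathcal T$ and all multiplicities. The numbers $\nu_{vv'}$ outside $\mathcal T$ determine those on $\mathcal T$ through the balance condition. An edge of $\mathcal T$ passed $2m$ times gives a factor
$$
\frac1{(\nu-1)!\,(2m-\nu)!}\le\frac1{m!\,(m-1)!},
$$
with equality for tree walks. An edge outside $\mathcal T$ passed $2l$ times gives at most $\sum_\nu1/(\nu!(2l-\nu)!)=4^l/(2l)!$.

Let $2j$ be the number of steps outside $\mathcal T$. Applying the same formula to the tree walks of length $2(k-j)$, we obtain
$$
T_k^{(n)}\le T_k+\sum_{j=1}^{k-1}\frac k{k-j}\sum_{\gamma\in\CW_{k-j}}\Pi(\gamma)N_j(\gamma), \eqno(4.2)
$$
$$
N_j(\gamma)=\sum_{(l_e)}\ \prod_{e:\,l_e>0}\frac{p\,(4U)^{l_e}}{(2l_e)!}\ \prod_v\frac{(r_v+l_v-1)!}{(r_v-1)!}.
$$
Here $e$ runs over the pairs of vertices of $\gamma$, the integers $l_e\ge0$ have sum $j$, and $l_v=\sum_{e\ni v}l_e$.

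The last product equals $\bE\prod_v\xi_v^{l_v}$, where the $\xi_v$ are independent Gamma variables with shapes $r_v$ and scale one. Under the law biased by $\prod_v\xi_v^{l_v}$, the sum $\xi=\sum_v\xi_v$ has mean $2k$. By Markov's inequality, the event $\xi\le4k$ carries at least half of this expectation. Hence, for $j\ge1$ and $z=2/L_k$,
$$
z^jN_j(\gamma)\le2\,\bE\Big[\prod_{\{v,v'\}}\big(1+p(\cosh s_{vv'}-1)\big)-1;\ \xi\le4k\Big],\qquad s_{vv'}^2=4Uz\,\xi_v\xi_{v'}. \eqno(4.3)
$$

\subsection{Proof of Theorem 1.2}

Every pair contains a vertex other than $v_*$. The product in (4.3) is therefore at most $\prod_{v\ne v_*}Z_v$, where $Z_v=\prod_{v'\ne v}(1+p(\cosh s_{vv'}-1))$. On the event $\xi\le4k$ we have $\sum_{v'}s_{vv'}^2\le\omega\xi_v$ with $\omega=32Uk/L_k$. By Lemma 2.1,
$$
\omega\le C_1\ln(1+k/x),\qquad p\,\omega\le32Uk/n.
$$

For $s\ge0$ and $0<p\le1$,
$$
\ln\big(1+p(\cosh s-1)\big)\le s^2\min\{pe^s,\ 2/\ln(e/p)\}.
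$$
The first bound is immediate, and it implies the second one for $s\le\frac12\ln(e/p)$. For larger $s$ we use that the left-hand side is at most $s$. Consequently
$$
Z_v-1\le Z_v\ln Z_v\le p\,\omega\xi_v\exp\Big\{\sqrt{\omega\xi_v}+\frac{2\omega\xi_v}{\ln(e/p)}\Big\}. \eqno(4.4)
$$

Put $\delta_0=\vep/(12C_1)$ and take $K\ge1/\delta_0$. We claim that $2\omega/\ln(e/p)\le\vep/6$. If $k/x\le\delta_0$, this holds because $\omega\le\vep/12$. Otherwise the hypothesis of the theorem gives $1/p\ge\delta_0n/k\ge(1+k/x)^K$, and the ratio is at most $2C_1/K\le\vep/6$.

We also have $\sqrt{\omega\xi_v}\le\vep\xi_v/6+3\omega/(2\vep)$ and $\xi_v\le(6/\vep)e^{\vep\xi_v/6}$. Then (4.4) gives $Z_v\le1+\beta e^{\vep\xi_v/2}$ with
$$
\beta=\frac{6p\,\omega}\vep\,e^{3\omega/(2\vep)},\qquad \frac\beta{\beta_k}\le C_2\frac{k^2}n\Big(1+\frac kx\Big)^{C_2},
$$
where $C_2$ does not depend on $K$. We take $K\ge6C_2$, so that $\beta\le\beta_k\le\beta_{k-j}$.

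Since $\bE e^{\vep\xi_v/2}=(1-\vep/2)^{-r_v}\le e^{\vep r_v}$, relations (4.3) and (4.1) imply
$$
\sum_{\gamma\in\CW_{k-j}}\Pi(\gamma)N_j(\gamma)\le2z^{-j}\big(T^*_{k-j}-T_{k-j}\big)\le2z^{-j}\frac\beta{\beta_k}\,T_{k-j}.
$$
The $T_k$ are limits of even moments of probability measures. H\"older's inequality and (2.5) thus give $T_{k-j}\le T_k^{1-j/k}\le T_kL_k^{-j}$. Returning to (4.2), we find
$$
T_k^{(n)}-T_k\le\frac\beta{\beta_k}\,T_k\sum_{j\ge1}(j+1)2^{1-j}=\frac{6\beta}{\beta_k}\,T_k.
$$
Theorem 1.2 is proved. \hfill$\Box$

\section{Auxiliary statements and a supplementary result}

\subsection{The Lambert-type equation}

\n{\bf Lemma 5.1.} {\it For $0<\chi\le\chi_c$, equation (1.5) has a unique solution with $\alpha=H'(u)>2+\sqrt2$. The set of maximizers of $\ell-\chi I$ on $[1,\infty)$ is $\{1\}$ if $\chi>\chi_c$, it is $\{1,\alpha\}$ if $\chi=\chi_c$, and it is $\{\alpha\}$ if $\chi<\chi_c$. The function $\Theta$ is continuous, and $\Theta(\chi)\to1$ as $\chi\to0$.}

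\vs{\it Proof.} The derivative $I'$ is the inverse function of $H'$. It is therefore increasing and concave, and $I(1)=I'(1)=0$. The function $\ell-\chi I$ vanishes at $1$, is negative on $(1,2]$ and tends to $-\infty$. By (1.4), its maximum on $[2,\infty)$ has the sign of $\chi_c-\chi$.

Let $\chi\le\chi_c$, and let $a>2$ be a maximizer. Then $\ell(a)\ge\chi I(a)$ and
$$
\chi I'(a)=\ell'(a)=\frac{a-2}{a(a-1)},
$$
which is (1.5) with $u=I'(a)$. Concavity of $I'$ gives $I(a)\ge(a-1)I'(a)/2$, so that $\ell(a)\ge(a-2)/(2a)$. With $s=1-2/a$ this reads $-\ln(1-s^2)\ge s/2$. For $0<s\le\sqrt2-1$, however,
$$
-\ln(1-s^2)<\frac{s^2}{1-s^2}\le\frac s2.
$$
Hence $s>\sqrt2-1$, that is, $a>2+\sqrt2$. On this half-line $\ell''(a)=(a-1)^{-2}-2a^{-2}<0$, so $\ell-\chi I$ has a negative second derivative. This proves uniqueness, and continuity in $\chi$.

As $\chi\to0$, we have $u\alpha=(1-q)/\chi\to\infty$. Jensen's inequality gives $\alpha=\bE Xe^{uX}\ge e^u$, and also $H''(u)\le U\alpha$. Thus $\alpha\to\infty$ and $\ln\Theta=O(\alpha^{-1}\ln^2\alpha)\to0$. \hfill$\Box$

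\subsection{Proof of Lemma 2.1}

Asymptotics of the type (ii) and (iii) are the subject of \cite{K20}. We give short proofs of the forms used above.

(i) A new element of a partition either forms a singleton, with weight $x$, or joins one of at most $d$ blocks. In the second case the weight is multiplied by $V_{m+1}/V_m\le U$.

(ii) For $s=0$ the limit follows from (i). Let $s>0$. The mean of $\max\{1,Y/x\}^d$ lies between $M_d/x^d$ and $2M_d/x^d$. By Cram\'er's theorem, $\max\{1,Y/x\}$ satisfies the large deviation principle with speed $x$ and rate $I$. Varadhan's lemma \cite[Theorem 4.3.1]{DZ}, whose moment condition follows from (i), gives the limit $\psi(s)$.

The maximum defining $\psi(s)$ is attained only at $a=H'(u)>1$, where $uH'(u)=s$. Hence $\psi(s)/s=\max_a\{\ln a-I(a)/s\}$ is strictly increasing, and $\psi'(s)=\ln H'(u)$. Since $\ln M_d$ is convex in $d$, the increments $\ln(M_d/(xM_{d-1}))$ converge to $\psi'(s)$. Thus $dM_{d-1}/M_d\to s/H'(u)=u$.

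(iii) Put $\lambda=d/x$. For every $s>0$ we have $M_d\le d!\,s^{-d}\exp\{xe^{Us}\}$. The choice $e^{Us}=\lambda/\ln\lambda$ gives the upper bound.

For the lower bound, fix $0<U'<U$ and let $p'=P(X\ge U')$ and $j=\lceil d/\ln\lambda\rceil$. With probability at least $e^{-x}(xp'/j)^j$, exactly $j$ summands of $Y$ are not less than $U'$. Since $x\ge x_0$, we have $j\sim d/\ln\lambda$, and this bound equals $e^{-d(1+o(1))}$. Therefore $L_d\ge(1+o(1))U'j/e$, and we let $U'\to U$.

For bounded $d/x$, the last assertion of the lemma follows from $L_d\ge x$. \hfill$\Box$

\subsection{Proof of Lemma 2.2}

The case $i=0$ is trivial. For $i\ge1$ and $f(y)=y^l$, the left-hand side of (2.2) divided by $\binom{k+i}i$ equals $\prod_{j<l}(i-j)/(k+i-j)$ if $l\le i$, and zero otherwise. In both cases it lies between $y_0^l(1-l^2/i)$ and $y_0^l$. The Taylor coefficients of $f$ are bounded by $\|f\|\rho^{-l}$, and $\sum_ll^2(5/6)^l<\infty$. This gives (2.2).

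The substitution $\zeta=y(1-y)$ in the residue gives
$$
[\zeta^i]g=[y^i](1-y)^{-k-1}(1-2y)f(y).
$$
For $f=1$ this equals $\binom{k+i}i(1-2y_0)=\frac rk\binom{k+i-1}i$. Applying (2.2) to $(1-2y)(f-1)$ and using $1-2y_0>1/3$, we obtain (2.3). \hfill$\Box$

\subsection{Limits of the moment method at logarithmic degree}

High moments are commonly used to bound the spectral norm through $\bE\|A\|^{2k}\le\bE\Tr A^{2k}$. Let $x=c\ln n$ and $x/k\to\chi\in(0,\infty)$. Theorems 1.1 and 1.2 give
$$
x^{-1/2}\big(\bE\Tr A^{2k}\big)^{1/(2k)}\to2\exp\Big\{\frac12\Big(\frac\chi c+\Phi(\chi)\Big)\Big\}. \eqno(5.1)
$$
Define $a_0>1$ by $I(a_0)=1/c$. The largest squared row norm of $A$ is asymptotic to $a_0x$, and by \cite{ADK,TY} the ratio $\|A\|/\sqrt x$ tends in probability to $2e^{\ell(a_0)/2}$.

Let $\alpha_c$ be the value of $\alpha$ at $\chi_c$. The convex function $\chi/c+\Phi(\chi)$ has derivative $I(a_0)-I(\alpha)$ below $\chi_c$ and $I(a_0)$ above it. If $a_0\ge\alpha_c$, its minimum is attained where $\alpha=a_0$ and equals $\ell(a_0)$. If $a_0<\alpha_c$, its minimum is attained at $\chi_c$ and equals $\chi_cI(a_0)>\ell(a_0)$.

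Hence averaged traces of order proportional to $\ln n$ give the true norm if and only if $c\le1/I(\alpha_c)$. For larger $c$, the best bound on $\|A\|/\sqrt x$ that they provide is $2e^{\chi_c/(2c)}$. For $X=1$ the boundary is $c\approx0.35$, while the outliers disappear only at $c=1/\ln(4/e)\approx2.59$.

\end{document}
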